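# The Limits of Preemption in Online Video Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patt-Shamir and Rawitz gave an online algorithm that distributes small video streams to a set $U$ of users, under $m$ server budgets and $m_c$ capacities per user. Its competitive ratio is $O(\log(\gamma(m+|U|m_c)))$, where $\gamma$ is the global skew. We determine how far this online guarantee can be improved. For sufficiently small streams, the optimal ratio is $\ln D\pm O(\ln\ln D)$. Here $D=\gamma(m+m_c)$ if decisions are final, $D=m+\min\{\gamma,|U|\}m_c$ if a stream can be cancelled for its whole audience, and $D=m+m_c$ if users can be disconnected individually.

Our main result concerns streams of any size, with unrestricted skew. If streams can be cancelled and $|U|\ge m_c^2$, the optimal randomized ratio is $\Theta(m+m_c\log 2|U|)$. If users can be disconnected individually, it is $\Theta(m+m_c)$. We extend both results, up to constant factors, to streams that use at most a $1/W$ fraction of each resource, for every integer $W\geq 1$.

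**Keywords:** Online Algorithms, Lower Bounds, Preemption, Multicast, Video Distribution.

## 1 Introduction

A video server is offered streams one after another. It pays for a transmitted stream once, out of several budgets, however many users watch it. Each viewer also spends some of its own capacities, and contributes some utility. For every stream, the server decides whether to carry it and who receives it. Patt-Shamir and Rawitz [9] introduced this model and gave a logarithmically competitive algorithm for small streams.

Their guarantee depends on the number of users and on the *skew*, which measures the spread of utility per unit of cost. The usual remedy for skew is preemption: an earlier decision is revoked when a better offer arrives. We show that multicast limits this remedy. A stream may turn out to be a mistake for some of its viewers and a good choice for the others, and cancelling it affects both groups. As a result, the number of users enters the optimal ratio even when the server's budgets are unlimited.

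### 1.1 Our Results

We use the problem of [9], with all budgets and capacities scaled to 1.

**Online Multi-Budget Multi-Client Distribution**

- *Known in advance:* the users $U$, the number $m$ of server budgets, and the number $m_c$ of capacities per user.
- *Input:* a sequence of streams, of unknown length. On arrival, stream $S$ reveals its costs $c_i(S)\ge0$, its loads $k^u_j(S)\ge 0$ and its utilities $w_u(S)\ge0$.
- *Output:* an *audience* $X\subseteq U$ for each stream, chosen on arrival. Users cannot be added later. After every step, the streams with a nonempty audience must respect the server budgets, and each user's streams must respect its capacities.
- *Objective:* maximize the utility of the final assignment, where a stream with audience $X$ is worth $w_X(S)=\sum_{u\in X}w_u(S)$.

We compare three rules. With *no preemption*, as in [9], audiences are final. With *stream preemption*, a stream may be cancelled for its whole audience, which releases its resources and forfeits its utility. With *user preemption*, individual users may also be removed from an audience.

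An algorithm is $R$-competitive if its expected utility is at least $\mathrm{OPT}/R$ on every fixed sequence. For an integer $W\ge1$, an instance is *$W$-small* if all costs and loads are at most $1/W$. So $W=1$ is the general case.

The *global skew* of [9] is at most $\gamma$ if every budget and every capacity has a scale $\lambda>0$ with the following property. Whenever $S$ uses an amount $a>0$ of that resource,
$$\lambda a\le w_X(S)\le\gamma\lambda a\qquad\text{for all nonempty }X\subseteq\{u:w_u(S)>0\}. \tag{1}$$
Algorithms know $W$, and they know $\gamma$ when a bound on the skew is assumed. We write $\log$ for $\log_2$, and define
$$\phi(d)=d^{1/W}\min\{W,\log 2d\},\qquad \kappa=m_c^{1/W}.$$

**Theorem 1.1.** *On $W$-small instances with unrestricted skew, the optimal randomized competitive ratio is*

- *(a) $\Theta(\phi(m)+\phi(m_c)+\kappa\log|U|)$ with stream preemption, if $|U|\ge\kappa^2$;*
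- *(b) $\Theta(\phi(m_c)+\kappa\log(1+|U|/\kappa))$ with stream preemption, if $m=1$;*
- *(c) $\Theta(\phi(m)+\phi(m_c))$ with user preemption.*

*The hidden constants are absolute.*

For $W=1$, part (a) reads $\Theta(m+m_c\log 2|U|)$. The losses due to capacities and to users multiply, while the loss due to server budgets is only added. Part (b) shows that with one budget, the number of users starts to matter at $|U|\approx\kappa$. We do not determine the ratio under stream preemption when $m$ is large and $|U|<\kappa^2$.

For small streams we also find the leading constant and the role of the skew.

**Theorem 1.2.** *Consider $W$-small instances of global skew at most $\gamma$, and let*
$$D=\begin{cases}\gamma(m+m_c)&\text{with no preemption,}\\ m+\min\{\gamma,|U|\}\,m_c&\text{with stream preemption,}\\ m+m_c&\text{with user preemption.}\end{cases}$$
*Suppose that $D$ exceeds an absolute constant. For every $W$, every randomized algorithm has ratio at least $\ln D-O(\ln\ln D)$. A deterministic algorithm has ratio $\ln D+O(\ln\ln D)$ if $W\ge\ln^2D$, and $O(\log D)$ if $W\ge\log D$. In the two preemptive cases, $\gamma=\infty$ is allowed.*

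So $|U|$ can be deleted from the bound of [9]. With stream preemption $\gamma$ can be deleted instead, and then the remaining expression $m+|U|m_c$ is the right one. Stream preemption does not suffice to delete both.

All our algorithms run in polynomial time. The lower bounds allow unlimited computation, and they concern online algorithms only.

### 1.2 Previous work

The online algorithm of [9] is $O(\log\mu)$-competitive for streams of size at most $1/\log\mu$, where $\mu=2\gamma(m+|U|m_c)+1$. It adapts the exponential prices of Awerbuch, Azar and Plotkin [2]. Logarithmic upper and lower bounds for non-preemptive routing and packing appear in [2] and in the work of Buchbinder and Naor [3].

With one user, our preemptive problem is online vector packing with free disposal. For $d$ constraints, Chan, Jiang, Tang and Wu [4] proved randomized lower bounds of $\Omega(d)$ in general and $\Omega(\log d/\log\log d)$ for arbitrarily small items. Theorem 1.2 raises the second bound to $(1-o(1))\ln d$. Tröbst and Udwani [11] obtained the sharp ratio $(1+o(1))\ln k$ for fractional matching in $k$-uniform hypergraphs, and extended their algorithm to weights with free disposal. Their lower bound is stated without disposal. Preemptive lower bounds for hypergraph independent sets and routing appear in [1].

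These packing bounds do not give a dependence on $|U|$, because our algorithms may leave a congested user out of an audience. Indeed, for $m=m_c=1$, Theorem 1.1(c) gives a constant ratio despite the $|U|$ constraints. Other related models are multicast admission with separately arriving receivers [6], and preemptive budgeted coverage [10], in which no audience is fixed on arrival.

We borrow several ideas. Indexing constraints by small subsets follows Chekuri and Khanna [5]. Loads on widely separated scales are used in [4, 8], and our good and bad streams resemble the red and blue edges of [11]. Our algorithms combine the prices of [2, 9] with the idea of Krysta and Vöcking [7] of sampling from an overloaded virtual solution.

### 1.3 Solution overview and paper organization

The main lower bound is proved in Section 2. All users see the same streams, but each learns independently, and too late, whether a stream was a mistake. A stream with a large audience is then a mistake for a predictable share of it. So choosing in hindsight which streams to cancel gains almost nothing.

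Section 3 uses the same principle to obtain sharp bounds for small streams. Section 4 supplies the single-user term $\phi$. Section 5 gives the matching algorithms.

## 2 A Lower Bound for Many Users

In this section we prove a lower bound of $\Omega(\kappa\log(|U|/\kappa))$ under stream preemption. All server costs are zero.

**Preliminaries.** Suppose that on some random instance $\mathbb E[\mathrm{OPT}]\ge a$, while every deterministic algorithm has expected utility at most $b$. Then no randomized algorithm has ratio below $a/b$. We write $[t]=\{1,\dots,t\}$ and $x^+=\max\{x,0\}$. Users and resources that a construction does not mention get zero utilities and loads.

**Lemma 2.1.** *If $Y$ has mean $M\ge0$ and variance at most $M$, then $\mathbb E[((1-\varepsilon)M-Y)^+]\le 1/(4\varepsilon)$ for every $\varepsilon>0$.*

*Proof.* The case $M=0$ is trivial. Otherwise, apply $(x-\varepsilon M)^+\le x^2/(4\varepsilon M)$ to $x=M-Y$ and take expectations. ∎

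The variance condition holds for sums of independent indicators and for hypergeometric variables.

### 2.1 The Instance

Let $N=|U|\ge4\kappa$, and set
$$h=\lfloor\tfrac12\log(N/\kappa)\rfloor,\qquad T=\max\{W,\lfloor W\kappa/e\rfloor\}.$$
Then $W\kappa/6\le T\le W\kappa$ and $\binom TW\le m_c$. Each user has one capacity for every $W$-element set $P\subseteq[T]$.

There is a stream $S_{\ell,t}$ for each *level* $\ell\in[h]$ and *position* $t\in[T]$. The streams arrive in lexicographic order. Each user $u$ draws a last level $H_u\in[h]$ with $\Pr[H_u\ge\ell]=2^{1-\ell}$. It also labels each stream *good* or *bad* by a fair coin. All these choices are independent.

If $\ell>H_u$, then $S_{\ell,t}$ has zero utility and zero loads for $u$. Otherwise its utility is $2^{\ell-h-1}$. With $\varepsilon_\ell=(2TW)^{\ell-h-2}$, its load on capacity $P$ is
$$k^u_P(S_{\ell,t})=\begin{cases}1/W-T\varepsilon_\ell& t\in P,\\ 1/(TW)& t\notin P,\text{ and }S_{\ell,t'}\text{ is bad for }u\text{ for some }t'\in P,\ t'<t,\\ \varepsilon_\ell&\text{otherwise.}\end{cases}$$
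Note that $TW\varepsilon_\ell\le1/(4TW)$. Hence all three values lie in $[\varepsilon_\ell,1/W]$, and the first two exceed $TW\varepsilon_\ell$. The loads of a stream do not depend on its own label.

**Lemma 2.2.** *Fix a user $u$, and consider only levels up to $H_u$. The good streams of any one level fit together in $u$'s capacities. No $W+1$ bad streams fit together, even if they come from different levels.*

*Proof.* Consider the good streams of level $\ell$ and a capacity $P$. If all positions in $P$ are good, the load is at most $W(1/W-T\varepsilon_\ell)+T\varepsilon_\ell\le1$. Otherwise it is at most $(W-1)/W+T/(TW)=1$.

Now take $W+1$ bad streams, and let $S_{\ell,t}$ be the last. Choose $P$ to contain the positions of the other $W$.

If one of those has level $\ell$, they put load at least $1-TW\varepsilon_\ell$ on $P$. The load of $S_{\ell,t}$ is then one of the first two values, so $P$ overflows.

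If all of them have lower levels, their load is at least $1-TW\varepsilon_{\ell-1}=1-\varepsilon_\ell/2$. Since $S_{\ell,t}$ adds at least $\varepsilon_\ell$, again $P$ overflows. ∎

### 2.2 Analysis

**Lemma 2.3.** *Every deterministic algorithm with stream preemption has expected utility at most $4WN2^{-h}+hT$.*

*Proof.* Call $S$ *marked* for $u$ if it is bad for $u$ and $H_u=h$. Let $X$ be the audience chosen for $S$. Let $M_S=w_X(S)$, and let $Y_S$ count the users in $X$ for which $S$ is marked.

For $S=S_{\ell,t}$, condition on all values $\min\{H_u,\ell\}$ and on all labels of earlier streams. This determines the input up to and including $S$, and hence determines $X$. The marks of $S$ are still independent across users. A user with $H_u\ge\ell$ has a mark with probability $\frac12 2^{\ell-h}$, and any other user has none. In both cases the probability equals $w_u(S)$. So $Y_S$ has conditional mean $M_S$, and Lemma 2.1 gives $\mathbb E[(M_S/2-Y_S)^+]\le1/2$.

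Let $\mathcal K$ be the set of streams that are never cancelled. Each of them keeps its original audience. Therefore, however $\mathcal K$ was chosen,
$$\tfrac12\mathrm{ALG}=\sum_{S\in\mathcal K}\tfrac12M_S\le\sum_{S\in\mathcal K}Y_S+\sum_{\text{all }S}(\tfrac12M_S-Y_S)^+ .$$
By Lemma 2.2, the first sum on the right is at most $W\cdot|\{u:H_u=h\}|$, whose expectation is $WN2^{1-h}$. The second sum has expectation at most $hT/2$. ∎

**Theorem 2.4.** *With stream preemption and unrestricted skew, every randomized algorithm for $W$-small instances has ratio at least $\frac{\kappa}{120}\lfloor\frac12\log(|U|/\kappa)\rfloor$.*

*Proof.* We may assume $N\ge4\kappa$. Give each user the good streams of its last level, which is feasible by Lemma 2.2. As $\Pr[H_u=\ell]\ge2^{-\ell}$,
$$\mathbb E[\mathrm{OPT}]\ge N\sum_{\ell=1}^h2^{-\ell}\cdot\frac T2\cdot2^{\ell-h-1}=\frac{hTN2^{-h}}4 .$$
Since $h2^h\le4^h\le N/\kappa$, we have $hT\le hW\kappa\le WN2^{-h}$. So Lemma 2.3 bounds the algorithm's expected utility by $5WN2^{-h}$. The ratio is at least $hT/(20W)\ge h\kappa/120$. ∎

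## 3 Lower Bounds for Small Streams

In this section we prove the lower bounds of Theorem 1.2. They hold for every $W$.

We will use a simple observation. With a single user, the two kinds of preemption coincide, and the user's capacities can equally well be read as server budgets.

### 3.1 With Preemption

Fix an integer $k\ge4$. To *shrink* a nonempty set $Z_1$, repeat the following step while $|Z_t|\ge2k^5$: obtain $Z_{t+1}$ by deleting a uniformly random subset of $Z_t$ of size $\lceil|Z_t|/k\rceil$. Call the final set $Z^*$.

Each step deletes a fraction between $1/k$ and $1/(k-1)$. So the number of steps $\tau$, which is deterministic, satisfies
$$(k-2)\ln\frac{|Z_1|}{2k^5}\le\tau\le k\ln|Z_1|. \tag{2}$$
If $\tau\ge1$, then $|Z^*|\ge k^5$. Given $Z_1,\dots,Z_t$, the set $Z^*$ is uniform among the subsets of $Z_t$ of its size.

**Lemma 3.1.** *Let $N,d\le e^k$. With stream preemption, $N$ users and $d$ capacities per user, every randomized algorithm has ratio at least $\ln(Nd)-O(\ln k)$. This holds on $W$-small instances of skew at most $Nk$, and of skew 1 if $N=1$.*

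*Proof.* Independently shrink the set of users, through $U_1,U_2,\dots$ to $U^*$, and the set $[d]$, through $Z_1,Z_2,\dots$ to $Z^*$. Let $\tau_1,\tau_2\le k^2$ be the numbers of steps, and put $n^*=|U^*|$ and $z^*=|Z^*|$. The input has two phases.

1. In round $t\in[\tau_1]$, $W$ identical streams arrive. For each $u\in U_t$, they have utility $1/(W|U_t|)$ and load $1/W$ on every capacity.
2. In round $t\in[\tau_2]$, $W$ identical streams arrive for every $J\subseteq Z_t$ of size $\lceil|Z_t|/k\rceil$, in lexicographic order of $J$. For each $u\in U^*$, they have utility $1/(Wn^*k)$ and load $1/W$ on the capacities in $J$.

All other utilities, loads and costs are zero. Every positive load equals $1/W$, and every positive $w_X(S)$ lies in $[1/(WNk),1/W]$. If $N=1$, the first phase is empty and all utilities are equal. This proves the claims on the skew.

An offline solution gives the streams of round $t$ of the first phase to $U_t\setminus U_{t+1}$. In the second phase, it gives $U^*$ the streams with $J=Z_t\setminus Z_{t+1}$. This is feasible and earns at least $1/k$ per round. By (2),
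$$\mathrm{OPT}\ge(1-2/k)\ln\frac{Nd}{4k^{10}}. \tag{3}$$

Fix a deterministic algorithm. Let $\Lambda\le1$ be its final load, averaged over the user–capacity pairs in $U^*\times Z^*$. We compare utility with contribution to $\Lambda$, using Lemma 2.1 with $\varepsilon=1/k$. The *excess* of a decision is the positive part of the following difference: $(1-1/k)$ times its utility, minus what it contributes to $\Lambda$ if kept.

A first-phase stream with audience $X\subseteq U_t$ contributes $Y/(Wn^*)$, where $Y=|X\cap U^*|$. At its arrival, $Y$ is conditionally hypergeometric, and the expected contribution equals the stream's utility. The total expected excess of this phase is therefore at most
$$W\tau_1\cdot\frac{k/4}{Wn^*}\le\frac1{4k^2}.$$

At the end of a second-phase round, each user of $U^*$ holds at most $kW$ streams of that round, by averaging over $Z_t$. Only these user–stream pairs can survive. Each contributes $Y/(Wn^*z^*)$, where $Y=|J\cap Z^*|$. At that moment, $Y$ is conditionally hypergeometric with mean at least $z^*/k$, so the expected contribution is at least the pair's utility. The total expected excess of this phase is at most
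$$n^*kW\tau_2\cdot\frac{k/4}{Wn^*z^*}\le\frac1{4k}.$$

Hence $(1-1/k)\,\mathbb E[\mathrm{ALG}]\le1+1/k$. Together with (3) and $\ln(Nd)\le2k$, this proves the lemma. ∎

### 3.2 Without Preemption

The next lemma is the standard argument with increasing values (compare [2, 3]), arranged to keep the constant.

**Lemma 3.2.** *Let $\gamma\ge2$. With no preemption, one user and $d$ capacities, every randomized algorithm for $W$-small instances of skew at most $\gamma$ has ratio at least $\ln(\gamma d)$.*

*Proof.* Let $v_t=(1+1/k)^t$ for $t=0,\dots,\tau$, where $\tau$ is maximal subject to $v_\tau\le\gamma d$. In round $t$, put $s=\lceil d/v_t\rceil$ and $f=v_ts/d\in[1,\gamma]$. For each of the $d$ starting points, offer $W$ streams with utility $f/(sW)$ and load $1/(sW)$ on the cyclic interval of $s$ capacities that starts there.

A whole round is feasible and is worth $v_t$. Each of its streams is worth $v_t$ times its average load. Let $E_t$ be the expected utility of an $R$-competitive algorithm after round $t$, with $E_{-1}=0$. The input may end after any round, so $E_t\ge v_t/R$. Since the average load is at most 1,
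$$1\ge\sum_{t=0}^\tau\frac{E_t-E_{t-1}}{v_t}\ge\sum_{t<\tau}E_t\Big(\frac1{v_t}-\frac1{v_{t+1}}\Big)\ge\frac{\tau}{(k+1)R}.$$
Letting $k\to\infty$ completes the proof. ∎

**Theorem 3.3.** *The lower bounds of Theorem 1.2 hold.*

*Proof.* Take $k=\lceil\ln D\rceil$ and $d=\max\{m,m_c\}$. Lemma 3.1 with $N=1$ gives the bound $\ln d-O(\ln k)$ under all three rules. This settles user preemption, and also no preemption with $\gamma<2$. Lemma 3.2 settles no preemption with $\gamma\ge2$.

For stream preemption, the single-user bound suffices if $m\ge D/2$. Otherwise, apply Lemma 3.1 with $m_c$ capacities and
$$N=\max\{1,\lfloor\min\{\gamma,|U|\}/k\rfloor\}.$$
The skew is at most $\gamma$, and $Nm_c\ge D/(4k)$. ∎

## 4 A Lower Bound for a Single User

In this section we account for the terms $\phi(m)$ and $\phi(m_c)$. A lone user could cancel each bad stream of Section 2 upon learning its label. We therefore hide every good stream among many alternatives.

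**Theorem 4.1.** *With preemption, one user, $d$ capacities and unrestricted skew, every randomized algorithm for $W$-small instances has ratio $\Omega(\phi(d))$.*

*Proof.* If $d^{1/W}<8e$, then $\phi(d)=O(\log2d)$ and Lemma 3.1 suffices. Otherwise let $T=\lfloor Wd^{1/W}/(8e)\rfloor\ge W$ and $M=TW$. We prove the bound $T/3$.

*The instance.* The capacities are the triples $(P,\sigma,z)$, where $P\subseteq[T]$, $|P|=W$, $\sigma:P\to\{\pm1\}$ and $z\subseteq[2W]$. There are $8^W\binom TW\le d$ of them.

We maintain a set $O$ of *live colors*, initially $[2W]$. There are $W$ epochs of $T$ rounds each. In round $t$ of epoch $i$, a stream $(i,t,x,o)$ of utility 1 arrives for every $x\in[M]$ and $o\in O$. We call $t$ its position and $o$ its color. After the round, we draw $x_{i,t}\in[M]$ uniformly, and call the round's streams with $x=x_{i,t}$ *lucky*. After the epoch, a uniformly random color $o_i\in O$ is deleted from $O$.

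Fix a capacity $(P,\sigma,z)$. For $t\in P$, define the *rank* $\rho(i,t,x)=3iM+\sigma(t)x$. For every $t$, let
$$\rho^*(i,t)=\max\big(\{3iM-M\}\cup\{\rho(i,t',x_{i,t'}):t'\in P,\ t'<t\}\big).$$
Let $\lambda=2MW$, and choose $\varepsilon$ so that $\varepsilon\lambda^{3WM+M}=1/(4W^2)$. With $O$ taken at the time of arrival, the load of $(i,t,x,o)$ is
$$\begin{cases}0&z\not\subseteq O,\\ 1/W-\varepsilon\lambda^{\rho(i,t,x)}&z\subseteq O,\ t\in P,\ o\in z\quad(\text{heavy}),\\ \varepsilon\lambda^{\rho^*(i,t)}/M&\text{otherwise}\quad(\text{light}).\end{cases}$$
Light loads are at most $1/M\le 1/W$, and any $W+1$ heavy loads sum to more than 1.

*The optimum.* We claim that the $M$ streams $(i,t,x_{i,t},o_i)$ fit together. If $z$ contains no $o_i$, all their loads are light, so they sum to at most 1.

Otherwise, let $i$ be the first epoch with $o_i\in z$. Later epochs contribute nothing. There are exactly $W$ heavy loads, all from epoch $i$. Let $\hat\rho$ be their largest rank. They sum to at most $1-\varepsilon\lambda^{\hat\rho}$, and each light load is at most $\varepsilon\lambda^{\hat\rho}/M$. So $\mathrm{OPT}\ge M$.

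*Conflicts.* Consider $W+1$ streams whose colors are currently live, and let $z$ be the current set $O$. If they occupy at most $W$ positions, they are all heavy on some capacity, so they do not fit.

Suppose instead that their positions are distinct and that all of them are unlucky. Let the last one belong to round $t$ of epoch $i$, and let $P$ consist of the positions of the others. For each other stream $(i,t',x,o)$ of the same epoch, choose $\sigma(t')$ so that $\sigma(t')x<\sigma(t')x_{i,t'}$. Streams of earlier epochs have rank at most $3iM-2M$ under either sign.

Thus the first $W$ streams are heavy, with ranks at most $\rho^*(i,t)-1$. They leave room at most $W\varepsilon\lambda^{\rho^*(i,t)-1}$, which is half the load of the last stream. Again the streams do not fit.

*The algorithm.* At the end of a round, the algorithm holds at most $W$ streams of that round. Each becomes lucky with probability $1/M$. Over all $M$ rounds, it thus keeps at most $W$ lucky streams in expectation.

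At the end of an epoch, it holds at most $W$ unlucky streams with live colors. Each has its color deleted with probability at most $1/W$. Over all $W$ epochs, it thus keeps at most $W$ unlucky streams with deleted colors in expectation.

Finally, it ends with at most $W$ unlucky streams with live colors. Its expected utility is at most $3W$, so the ratio is at least $T/3$. ∎

## 5 Matching Algorithms

In this section we prove the upper bounds. One deterministic procedure selects streams and audiences, possibly overloading the resources. We then obtain feasible solutions by discarding old selections and, for large streams, by sampling.

### 5.1 Basic Algorithm: Select

A *party* $v$ is either the server, denoted $0$, or a user. It has $d_v$ resources, where $d_0=m$ and $d_u=m_c$. Let $a^v_j(S)$ be the amount of its $j$th resource that $S$ uses. The algorithm takes a rate $r\ge1$ and a partition $\mathcal C$ of $U$ into *groups*.

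**Algorithm 1 - Select$(r,\mathcal C)$**

All prices $p^v_j$ start at 0. When $S$ arrives:

1. Set $\pi_v\leftarrow\sum_jp^v_ja^v_j(S)$ for every party $v$, and $X\leftarrow\{u:w_u(S)>\pi_u\}$.
2. If $\sum_{u\in X}(w_u(S)-\pi_u)\le\pi_0$, skip $S$. Otherwise *select* $S$ with audience $X$, and continue.
3. Set $y_0\leftarrow w_X(S)$. For every $u\in C\in\mathcal C$, set $y_u\leftarrow w_{X\cap\{u\}}(S)+w_{X\cap C}(S)/|C|$.
4. For $v\in X\cup\{0\}$ and all $j$, multiply $p^v_j$ by $1+ra^v_j(S)$.
5. For all $v$ and $j$, add $y_v/d_v$ to $p^v_j$.

A selected stream *involves* the parties in $X\cup\{0\}$. Each of them has $\pi_v<y_v$. Let $G$, $G_C$ and $Q_v$ be the running totals of $w_X(S)$, $w_{X\cap C}(S)$ and $y_v$ over the selected streams. Their values just after $S$ is processed are denoted $G(S)$, $G_C(S)$ and $Q_v(S)$.

**Lemma 5.1.** *At all times, $p^v_j\ge Q_v/d_v$, $\ \sum_jp^v_j\le(r+1)Q_v$, and $\mathrm{OPT}\le(r+3)G$.*

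*Proof.* The first bound follows from Step 5. For the second, Step 4 raises $\sum_jp^v_j$ by $r\pi_v\le ry_v$ if $v$ is involved, and Step 5 raises it by $y_v$.

Define the surplus of a stream as $\zeta(S)=(\sum_{u\in X}(w_u(S)-\pi_u)-\pi_0)^+$. It vanishes for skipped streams. For a selected stream, the surplus plus the increase of all prices equals
$$\zeta(S)+r\Big(\pi_0+\sum_{u\in X}\pi_u\Big)+3w_X(S)\le(r+3)w_X(S).$$
Every audience $X'$ satisfies $w_{X'}(S)\le\zeta(S)+\pi_0+\sum_{u\in X'}\pi_u$. Sum this over the streams of an optimal solution. Prices never decrease, and that solution uses at most one unit of each resource. So $\mathrm{OPT}\le\sum_S\zeta(S)+\sum_{v,j}p^v_j\le(r+3)G$. ∎

Fix $\delta\in(0,1/2)$. A selected stream $S$ is *stale* for the server once $G(S)<\delta G$. It is stale for the users of group $C$ once $G_C(S)<\delta G_C$. Until then it is *fresh*.

For the server and for each group, the stale streams form a growing prefix of the selected sequence. The server's prefix is worth at most $\delta G$, and the prefix of group $C$ is worth at most $\delta G_C$ to that group. Hence the selected user–stream pairs that are fresh for both the user and the server have total utility at least
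$$(1-2\delta)G. \tag{4}$$

Put $\Delta_0=1/\delta$, and $\Delta_u=2|C|/\delta$ for $u\in C$. Since $Q_0=G$ and $G_C/|C|\le Q_u\le2G_C$, every stream that is fresh for $v$ satisfies
$$Q_v(S)\ge Q_v/\Delta_v. \tag{5}$$
Finally, let $b=(1+r/W)^W$, so that $1+ra\ge b^a$ for $0\le a\le1/W$.

**Lemma 5.2.** *Fix a party $v$ with $Q_v>0$, a resource $j$ of $v$, and consider the selected streams that involve $v$.*

- *(i) The load $L$ of those that are fresh for $v$ satisfies $b^{L-1/W}\le\Delta_vd_vp^v_j/Q_v\le(r+1)\Delta_vd_v$.*
- *(ii) If the skew is at most $\gamma$, the load $L$ of all of them satisfies $b^{L-1/W}\le(r+1)\gamma d_v$.*

*Proof.* Both claims are immediate if $L=0$.

(i) Just after the first fresh stream, the price is at least $Q_v/(\Delta_vd_v)$, by Lemma 5.1 and (5). The other fresh streams have load at least $L-1/W$, so they multiply the price by at least $b^{L-1/W}$. The last inequality is from Lemma 5.1.

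(ii) Let $\lambda$ be the resource's scale in (1), and consider a stream with load $a>0$. Then $y_v\ge\lambda a$, so the stream multiplies $p^v_j+\lambda/(rd_v)$ by at least $1+ra$. Just before the stream, $p^v_ja\le\pi_v\le\gamma\lambda a$, so $p^v_j\le\gamma\lambda$. Applying this to the last such stream gives $b^{L-1/W}\le1+r\gamma d_v$. ∎

### 5.2 Small Streams

*Proof of Theorem 1.2.* The lower bounds are Theorem 3.3. For the upper bounds, let $\delta=1/\ln D$ and choose $r$ so that
$$(1+r/W)^{W-1}\ge2(r+1)D/\delta. \tag{6}$$
If $W\ge\ln^2D$, take $r=\ln D+3\ln\ln D$. For large $D$, the logarithm of the left side is at least $r-r/W-r^2/(2W)\ge r-1$, so (6) holds. If only $W\ge\log D$ is known, lower $W$ to $\lceil\log D\rceil$ and take $r=3W$.

Deliver each selected stream to its audience, and proceed as follows.

- *No preemption.* Use any partition and remove nothing. Apply Lemma 5.2(ii) to all parties.
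- *Stream preemption.* Use the single group $U$, so that all parties agree on staleness, and cancel stale streams. Apply part (i) to the server. For the users, apply part (ii) if $\gamma\le|U|$, and part (i) otherwise.
- *User preemption.* Use singleton groups. Remove a stream from a user when it is stale for that user or for the server. Apply part (i) to all parties.

In each case, every load $L$ satisfies $b^{L-1/W}\le2(r+1)D/\delta$, so $L\le1$ by (6). By Lemma 5.1 and (4), the ratio is at most $(r+3)/(1-2\delta)$. ∎

### 5.3 Streams of Arbitrary Size

Run **Select** with $r=1$ and $\delta=1/4$. Its state never depends on the random choices below.

**Sampling.** Each selected stream makes an independent draw, with a parameter $q$ fixed later.

- Under stream preemption, we use $g$ groups of size at most $\lceil|U|/g\rceil$. The stream draws at most one group, each with probability $q$.
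- Under user preemption, we use singleton groups. The stream draws all groups with probability $q$, and none otherwise.

The stream is *sampled* for a user if that user's group is drawn, and for the server if any group is drawn. Let $q_v$ be the probability that it is sampled for $v$. Thus $q_u=q$, and $q_0$ is $gq$ or $q$, respectively.

**Filtering.** Fix a party $v$, and write $d$, $\Delta$, $p_j$ and $a_j$ without the index $v$. Put
$$\omega=\min\{W,\lceil\log2d\rceil\},\qquad\theta=24d^{1/\omega},\qquad\bar q_v=\frac1{8\theta(\omega+\log2\Delta)}.$$
Let $S$ be a selected stream that involves $v$, and let $Q$ be the value of $Q_v$ just before $S$. The *window* of $S$ consists of the earlier selected streams that involve $v$ and are fresh for $v$ at that moment. Call $S$ *major* if $y_v>Q/(\theta\omega)$, and *minor* otherwise.

- A major stream *passes* if its window contains fewer than $\omega$ sampled major streams.
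- A minor stream *passes* if it fits in $v$'s resources together with all sampled streams of its window.

At the start, each party tosses a fair coin to choose one of the two kinds. It *approves* the sampled streams of that kind that pass. A user receives a stream if both it and the server approve the stream. The user keeps it until it is stale for either of them.

The approved streams that are fresh for a party always fit in its resources. Indeed, the last of them passed, and all the others lie in its window. Under stream preemption, the recipients of a stream belong to one group. They therefore lose the stream simultaneously, as that rule requires.

**Lemma 5.3.** *If $q_v\le\bar q_v$, each selected stream that involves $v$ passes with probability at least $3/4$.*

*Proof.* Suppose that $S$ is major. Each major stream multiplies a positive $Q_v$ by more than $1+1/(\theta\omega)\ge2^{1/(\theta\omega)}$. By (5), the window contains at most $1+\theta\omega\log\Delta\le2\theta\omega\log\Delta$ major streams. By Markov's inequality, $S$ fails with probability at most $2q_v\theta\log\Delta\le1/4$.

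Suppose that $S$ is minor, so that $Q>0$. Let $x_j=dp_j/Q$, with prices taken just before $S$. By Lemma 5.1 and the definition of a minor stream,
$$x_j\ge1,\qquad\sum_jx_j\le2d,\qquad\sum_jx_ja_j(S)=\frac{d\pi_v}Q\le\frac d{\theta\omega}.$$
Let $L_j$ be the load of the window on resource $j$, and let $Y_j$ be the load of its sampled streams. Since $b\ge2$, Lemma 5.2(i) gives $2^{L_j}\le2\Delta x_j$.

Put $\beta=\omega/(\omega+\log2\Delta)$, so that $q_v\theta\omega\le\beta/8$. Using independence, and $\theta^{\omega a}\le1+\theta\omega a$ for $0\le a\le1/\omega$, we get
$$\mathbb E[\theta^{\omega Y_j}]\le e^{q_v\theta\omega L_j}\le(2\Delta x_j)^\beta\le2^\omega x_j .$$
By Markov's inequality, the failure probability is at most
$$\sum_j\Pr[Y_j+a_j(S)>1]\le(2/\theta)^\omega\sum_jx_j\big(1+\theta\omega a_j(S)\big)\le3d(2/\theta)^\omega\le\frac14 .\qquad∎$$

*Proof of Theorem 1.1.* Choose the largest $q$ for which $q_v\le\bar q_v$ holds for all parties. Consider a selected pair $(u,S)$. With probability $q$, the stream is sampled for $u$, and hence also for the server. Independently, both parties choose the appropriate kind with probability $1/4$. The two tests depend only on the draws of earlier streams, and by Lemma 5.3 both are passed with probability at least $1/2$. So $u$ receives $S$ with probability at least $q/8$.

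By (4) and Lemma 5.1, the pairs that remain fresh are worth at least $G/2\ge\mathrm{OPT}/8$. The ratio is therefore at most $64/q$. Moreover,
$$1/\bar q_v=O\big(\phi(d_v)+d_v^{1/W}\log\Delta_v\big).$$
Under user preemption, the ratio is thus $O(\phi(m)+\phi(m_c))$. Under stream preemption, it is
$$O\big(g\,\phi(m)+\phi(m_c)+\kappa\log(2|U|/g)\big).$$
Take $g=1$ for part (a), and $g=\min\{|U|,\lceil\kappa\rceil\}$ for part (b).

For the lower bounds, Theorem 4.1 gives $\Omega(\phi(m)+\phi(m_c))$ under both rules, which completes part (c). Since $\phi(m_c)\ge\kappa$, combining it with Theorem 2.4 gives
$$\Omega\big(\phi(m)+\phi(m_c)+\kappa\log(1+|U|/\kappa)\big)$$
under stream preemption. This completes part (b). It also completes part (a), because there $|U|/\kappa\ge\sqrt{|U|}$. ∎
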